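\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\E}{E}

\title{A Short Proof of Best-of-Both-Worlds Fairness\\ for Two Additive Agents in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the division of $m$ indivisible goods between two agents with additive valuations.
Garg and Sharma showed that a random allocation that is ex-ante envy-free, ex-post EFX, and
ex-post $4/5$-MMS can be computed in $O(m\log m)$ time.
We give a short, self-contained proof of this result by means of a different algorithm,
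which also raises $4/5$ to $5/6$.
One agent builds a small menu of bundles in a single greedy pass,
and each agent then names the bundle on the menu that she values least.
The proof needs no envy cycles, no reduction to ordered instances, and no local search.
Their two-agent result for chores, with ratio $7/6$, follows by exchanging the two bundles.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two agents with additive valuations wish to share a set $M$ of $m$ indivisible goods.
Ideally the outcome is \emph{envy-free} (EF): neither agent prefers the other's bundle.
This may be impossible, so one settles for relaxations.
An allocation is \emph{EFX} \cite{CKMPSW} if any envy disappears on removing any one good from the envied bundle.
It is \emph{$\alpha$-MMS} if each agent gets at least $\alpha$ times her \emph{maximin share} \cite{Budish},
the value she can secure by cutting $M$ in two and choosing last.
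A lottery can also be envy-free in expectation.
The \emph{best-of-both-worlds} approach \cite{AFSV} asks for a lottery that is fair in expectation
(ex ante) and in every outcome (ex post).

If running time is ignored, cut-and-choose with a random cutter is ex-ante EF, ex-post EFX,
and ex-post MMS \cite{BEF,FMNP}.
The cutter, however, must find a most balanced partition, which is NP-hard.
She cannot simply use an approximation.
The ex-ante guarantee rests on each agent finding her own cut at least as balanced as the other's,
and approximate cuts need not have this property.

Garg and Sharma \cite{GS} obtained ex-ante EF, ex-post EFX, and ex-post $4/5$-MMS in $O(m\log m)$ time.
They pass to an instance in which both agents rank the goods alike \cite{BL},
couple two runs of envy-cycle elimination \cite{LMMS} on it,
and prove the ex-ante guarantee by induction over the rounds.
The ex-post guarantees come from the EFX and MMS analyses of Barman and Krishnamurthy \cite{BK},
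and return to the original instance through two lemmas of Caragiannis et al.\ \cite{CGRSV} on picking sequences.
For chores, a second algorithm and another theorem of \cite{BK} give the same result with $7/6$-MMS.

Independently, Bu et al.\ \cite{BLLLT} obtained ex-ante EF and ex-post EFX for goods in polynomial time.
In their algorithm, an agent who finds the other's cut more balanced adopts it and repairs it by local search.
Babaioff and Frosh \cite{BF} combined this method with an approximation scheme for the maximin share.
Their algorithm also gives ex-post $(1-\varepsilon)$-MMS, in time polynomial in the input size and $1/\varepsilon$.

\subsection{Our Contribution}

We reprove the main result of \cite{GS} from first principles.
For two agents with additive valuations, we compute in $O(m\log m)$ time
a uniform lottery over at most two allocations that is
\begin{enumerate}
\item ex-ante EF, ex-post EFX, and ex-post $5/6$-MMS if the items are goods (Theorem~\ref{thm:goods});
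\item ex-ante EF, ex-post EFX, and ex-post $7/6$-MMS if the items are chores (Theorem~\ref{thm:chores}).
\end{enumerate}
This includes every guarantee of Theorems 8 and 13 of \cite{GS}, with the same running time.
Those theorems are phrased for particular algorithms. We reach their guarantees with a different one,
and make no claim about envy-cycle elimination itself.

The new idea is to have both agents optimize \emph{exactly} over the \emph{same} short list of cuts,
which we call a menu.
Each agent then weakly prefers her own cut automatically, so nothing has to be coupled or repaired.
One inequality about the menu gives EFX, and the same inequality with a pigeonhole argument gives the MMS bound.
Our proofs invoke no outside result.

Several ideas are borrowed.
The ex-ante calculation is that of random cut-and-choose \cite[Proposition A.2]{FMNP}.
Bu et al.\ \cite{BLLLT} observed that it only needs to compare the two cuts actually used,
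and they too stop early on meeting an envy-free allocation.
Our greedy pass is first-fit decreasing \cite{Johnson} with two bins.
It ends at a good that tips either bin, much like the ``lumpy tie'' of \cite{Bilo}.
Taking goods in decreasing order to obtain EFX is familiar from \cite{BK,PR}.
The case distinction in our MMS bound follows Graham's analysis of the longest-processing-time rule,
whose ratios on two identical machines are also $7/6$ \cite{Graham} and $5/6$ \cite{CKW}.
Exchanging two agents' bundles to pass from goods to chores is folklore.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Instances and Allocations}

There are two agents, $1$ and $2$, and a set $M$ of $m \ge 1$ items.
When $i$ is one agent, $j$ denotes the other.
Agent $i$ values a set $S \subseteq M$ at $v_i(S) := \sum_{g \in S} v_i(g)$.
The items are \emph{goods} if all values are nonnegative, and \emph{chores} if all are nonpositive.
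We write $S+g$ for $S \cup \{g\}$ and $S-g$ for $S \setminus \{g\}$.
An \emph{allocation} is a partition $A = (A_1, A_2)$ of $M$ into two possibly empty bundles,
of which agent $i$ receives $A_i$.
Running times count arithmetic operations and comparisons at unit cost.

\subsection{Notions of Fairness}

\begin{definition}[EFX]
For goods, agent $i$ is \emph{EFX-satisfied} by $A$ if $v_i(A_i) \ge v_i(A_j - g)$ for all $g \in A_j$.
For chores, she is \emph{EFX-satisfied} if $v_i(A_i - c) \ge v_i(A_j)$ for all $c \in A_i$.
\end{definition}

We do not exempt items of value zero, so this implies the version of EFX defined in \cite{GS}.

\begin{definition}[MMS]
Agent $i$'s \emph{maximin share} is
\[ \MMS_i := \max_{P \subseteq M} \min\{v_i(P),\, v_i(M \setminus P)\}. \]
She is \emph{$\alpha$-MMS-satisfied} by $A$ if $v_i(A_i) \ge \alpha \cdot \MMS_i$.
\end{definition}

An allocation is EFX, or $\alpha$-MMS, if it satisfies both agents in that sense.

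\begin{definition}[ex-ante and ex-post fairness]
A random allocation $A$ is \emph{ex-ante EF} if $\E(v_i(A_i)) \ge \E(v_i(A_j))$ for both agents $i$.
It has a property \emph{ex post} if each of its possible outcomes has that property.
\end{definition}

The two sides of a partition have values summing to $v_i(M)$, which gives the following.

\begin{observation}
\label{obs:half}
For goods and for chores, $\MMS_i \le v_i(M)/2$, and a random allocation $A$ is ex-ante EF
iff $\E(v_i(A_i)) \ge v_i(M)/2$ for both $i$.
For goods, an agent with $v_i(A_i) \ge v_i(M)/2$ is EFX-satisfied and gets at least her maximin share.
\end{observation}

\section{Dividing Items Between Two Agents}
\label{sec:main}

The items are goods until Section~\ref{sec:chores}.

\subsection{The Algorithm}

\begin{definition}[menu]
Let $X$, $Y$, and $\{k\}$ be pairwise disjoint subsets of $M$, where $X$ and $Y$ may be empty.
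Their \emph{menu} is the family of bundles
\[ \F(X,Y,k) := \{X+g : g \in Y+k\} \;\cup\; \{Y+g : g \in X+k\}. \]
\end{definition}

In Algorithm~\ref{algo:menu}, agent 1 draws up a menu on which every bundle is worth at least half of $M$ to her.
If agent 2 values one of these bundles at less than half, we have an envy-free allocation.
Otherwise we toss a coin.
The loser hands the winner the bundle on the menu that the loser values least, and keeps everything else.

\begin{algorithm}[htb]
\caption{Dividing goods between two agents with additive valuations $v_1, v_2$.}
\label{algo:menu}
\begin{algorithmic}[1]
\State $X \gets \emptyset$, \ $Y \gets \emptyset$.
\For{each good $k$, in nonincreasing order of $v_1(k)$}
    \State \textbf{if} $v_1(X+k) < v_1(M)/2$ \textbf{then} $X \gets X+k$
    \State \textbf{else if} $v_1(Y+k) < v_1(M)/2$ \textbf{then} $Y \gets Y+k$
    \State \textbf{else} leave the loop, keeping the current $k$.\label{line:break}
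\EndFor
\State For $i \in \{1,2\}$, let $H_i$ minimize $v_i$ over $\F := \F(X,Y,k)$.
\State $A \gets (H_2,\, M \setminus H_2)$, \ $B \gets (M \setminus H_1,\, H_1)$.
\State \textbf{if} $v_2(H_2) < v_2(M)/2$ \textbf{then return} $A$.\label{line:ef}
\State \textbf{return} $A$ or $B$, with probability $1/2$ each.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:half}
Algorithm~\ref{algo:menu} leaves its loop at line~\ref{line:break},
and $v_1(H) \ge v_1(M)/2$ for all $H \in \F$.
\end{lemma}
\begin{proof}
If $v_1(M) = 0$, the first good reaches line~\ref{line:break}.
Otherwise $v_1(X)$ and $v_1(Y)$ both stay below $v_1(M)/2$, so $X$ and $Y$ never cover $M$,
and some good reaches line~\ref{line:break}.
At that point $v_1(X+k)$ and $v_1(Y+k)$ are at least $v_1(M)/2$.
Every other bundle of $\F$ arises from one of these two by replacing $k$ with an earlier good,
which agent 1 values at least as much.
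\end{proof}

\begin{lemma}
\label{lem:time}
Algorithm~\ref{algo:menu} runs in $O(m\log m)$ time.
\end{lemma}
\begin{proof}
We sort the goods once and maintain $v_i(X)$ and $v_i(Y)$ for both agents.
Each iteration then takes $O(1)$ time, and so does evaluating each of the at most $m+1$ bundles of $\F$.
\end{proof}

\subsection{Fairness for Goods}

The next lemma protects the loser of the coin toss.
It holds for \emph{every} menu, so it does not matter that ours was built from agent 1's values alone.

\begin{lemma}
\label{lem:menu}
Let the items be goods, and let $H$ minimize $v_i$ over a menu $\F(X,Y,k)$.
If agent $i$ receives $L := M \setminus H$, then she is EFX-satisfied and $5/6$-MMS-satisfied.
\end{lemma}
\begin{proof}
Write $v := v_i$, $\mu := \MMS_i$, and $C := X \cup Y \cup \{k\}$.
Let $z$ minimize $v$ over the goods of $C$.
The menu is symmetric in $X$ and $Y$, so assume $z \in Y+k$.
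The bundles $X+z$ and $Y+k$ are both on the menu, and they share only $z$. Hence
\[ 2v(H) \le v(X+z) + v(Y+k) \le v(M) + v(z). \]
Since $v(M) = v(H) + v(L)$, this says that
\begin{equation}
\label{eq:gap}
v(H) - v(z) \le v(L).
\end{equation}
Every $g \in H$ lies in $C$, so $v(H-g) \le v(H) - v(z) \le v(L)$. This proves EFX.

For the MMS bound, fix a partition $(P,Q)$ of $M$ with $v(P), v(Q) \ge \mu$.

Suppose $|C| \ge 5$. One part contains three goods of $C$, so the other shows that $\mu \le v(M) - 3v(z)$.
Adding $4\mu \le 2v(M)$ and using \eqref{eq:gap}, we get
\[ 5\mu \le 3\bigl(v(M) - v(z)\bigr) = 3\bigl(v(L) + v(H) - v(z)\bigr) \le 6v(L). \]

Suppose $|C| \le 4$. Some $Z \in \{X,Y\}$ has at most one good, so it lies within one part, say $P$.
If $P$ also contains some $g \in C \setminus Z$, then it contains the menu bundle $Z+g$.
If not, then $Q$ contains $C \setminus Z$, which is one of the menu bundles $X+k$ and $Y+k$.
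Either way one part is worth at least $v(H)$, so the other is worth at most $v(L)$. Thus $\mu \le v(L)$.
\end{proof}

\begin{theorem}
\label{thm:goods}
For two agents with additive valuations over $m$ goods, Algorithm~\ref{algo:menu} runs in $O(m \log m)$ time,
and its output is ex-ante EF, ex-post EFX, and ex-post $5/6$-MMS.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:time} gives the running time.
By Lemma~\ref{lem:half}, agent 1 values every bundle of $\F$ at half of $M$ or more.
If the algorithm returns at line~\ref{line:ef}, then each agent $i$ gets at least $v_i(M)/2$,
and Observation~\ref{obs:half} gives all three properties.

Otherwise, by the choice of $H_2$, agent 2 also values every bundle of $\F$ at half of $M$ or more.
Each agent $i$ receives $H_j$ or $M \setminus H_i$, with probability $1/2$ each.
She is EFX-satisfied and $5/6$-MMS-satisfied in the first case by Observation~\ref{obs:half},
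and in the second by Lemma~\ref{lem:menu}.
Finally, $v_i(H_j) \ge v_i(H_i)$ by the choice of $H_i$, so her expected value is
\[ \frac{v_i(H_j) + v_i(M) - v_i(H_i)}{2} \ge \frac{v_i(M)}{2}. \qedhere \]
\end{proof}

\subsection{Chores}
\label{sec:chores}

With two agents, being spared a chore can be treated as a good.
Given chores with valuations $v_1, v_2$, run Algorithm~\ref{algo:menu} on the valuations $u_i := -v_i$.
If it returns $(D_1, D_2)$, output $A := (D_2, D_1)$.

\begin{theorem}
\label{thm:chores}
For two agents with additive valuations over $m$ chores, this procedure runs in $O(m\log m)$ time,
and its output is ex-ante EF, ex-post EFX, and ex-post $7/6$-MMS.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:goods} to $u_1, u_2$. The running time carries over.
For $c \in A_i = D_j$, the inequality $u_i(D_i) \ge u_i(D_j - c)$ reads $v_i(A_i - c) \ge v_i(A_j)$, which is EFX.

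For every $S \subseteq M$ we have
\begin{equation}
\label{eq:shift}
v_i(M \setminus S) = u_i(S) - u_i(M).
\end{equation}
Taking $S = D_i$ gives $\E(v_i(A_i)) \ge u_i(M)/2 - u_i(M) = v_i(M)/2$, so $A$ is ex-ante EF.

Let $\mu \le u_i(M)/2$ be agent $i$'s maximin share under $u_i$, and $\MMS_i$ her maximin share under $v_i$.
Applying \eqref{eq:shift} to both sides of every partition gives $\MMS_i = \mu - u_i(M) \le -\mu$. Therefore
\[ v_i(A_i) \ge \tfrac56\mu - u_i(M) = \MMS_i - \tfrac16\mu \ge \tfrac76\,\MMS_i. \qedhere \]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For two additive agents, random cut-and-choose does not need to search all partitions.
A common menu of at most $m+1$ cuts, found with one sort, is enough for ex-ante EF and ex-post EFX,
together with ex-post $5/6$-MMS for goods or $7/6$-MMS for chores.

Both ratios are tight for our algorithm.
Let both agents value five goods at $3,3,2,2,2$, so that the maximin share is $6$.
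The loop ends with $v_1(X) = v_1(Y) = 5$ and $v_1(k) = 2$, and the loser of the coin toss keeps value $5$.
With the values negated, she gets $-7$ against a maximin share of $-6$.
Better ratios for goods are attainable in polynomial time \cite{BF},
and it would be interesting to reach them by an equally short argument.

\end{document}
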